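\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
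\newcommand{\PG}{\mathrm{PG}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Nm}{Nm}

\begin{document}

\begin{center}
  {\LARGE\bfseries
    Multi-Stripe Linear Repair in MDS Array Codes:\\[0.3em]
    Persistence and Failure of the Counting Bound\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A failed storage node holds blocks from many codewords, or \emph{stripes}, of one
code. Can these be repaired more cheaply together than one at a time? For linear
exact repair of a single stripe of an $(n,n-r,\ell)$ MDS array code over $\F_q$,
the projective counting bound of Liu and Wu and its refinement by Wu show that the
bandwidth is at least
\[
  \ell(n-1)-(r-1)\frac{q^\ell-1}{q-1}.
\]
Their arguments become vacuous as the number of stripes grows.

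We prove that, for Reed--Solomon codes over $\F_{q^\ell}$ with any redundancy
$r\ge2$, this bound holds per stripe for $\F_q$-linear repair of arbitrarily many
stripes. So do the bounds of Guruswami--Wootters and, up to rounding,
Dau--Milenkovic. For general codes the bound fails. For $r=2$ and sufficiently
divisible $\ell$, Andr\'e spreads give codes of length $q^\ell-1$ in which two
stripes cost only $1+o(1)$ times as much as one. This gain is asymptotically the
largest possible for two parities.

Finally, for Reed--Solomon codes with $(r,\ell)=(2,2)$ and for all MDS codes with
$(r,\ell)=(3,1)$, we express the amortized linear repair bandwidth exactly in terms
of multiplicities of curves on a surface. For random codes of these two kinds, of
fixed length over large prime fields, it is given by a Seshadri constant.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

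A storage system based on an $(n,k,\ell)$ MDS array code over $\F_q$ cuts its data
into \emph{stripes}, encodes each stripe into a codeword, and places one block of
$\ell$ symbols from each codeword on each node. When a node is lost, the
\emph{repair bandwidth} counts the symbols that the other nodes must send to restore
it. With redundancy $r=n-k$, the cut-set bound~\cite{DGW10} requires at least
$\ell(n-1)/r$ symbols per stripe.

For long codes over a small field, much more is required. Liu and Wu~\cite{LW26}
described linear repair through intersections of subspaces and obtained a lower
bound by counting projective points. Together with the refinement in~\cite{Wu26a},
their result says that the bandwidth $\beta_i(\cC)$ of node $i$ satisfies
\begin{equation}\label{eq:counting}
  \beta_i(\cC)\ \ge\ \ell(n-1)-(r-1)t_\ell(q),
  \qquad t_\ell(q):=\frac{q^\ell-1}{q-1}.
\end{equation}
We call~\eqref{eq:counting} the \emph{counting bound}. For $r=2$ and $q\ge3$, they
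attained it with codes built from Desarguesian spreads.

This bound concerns one stripe, whereas a failed node loses a block of every stripe
it holds. A helper is free to send combinations of symbols from $m$ stripes, and
doing so requires no change to the stored data. The $m$ stripes form an array code
of sub-packetization $m\ell$. For that code the correction term
in~\eqref{eq:counting} is exponential in $m$, and the bound soon becomes negative.
We therefore ask:
\begin{quote}
  \emph{Does the counting bound still hold, per stripe, when several stripes of the
  same code are repaired together?}
\end{quote}

The answer depends on the geometry of the code. For Desarguesian spreads, and more
generally for Reed--Solomon codes, the bound persists. The reason is that
$(r-1)t_\ell(q)$ is also the degree of a polynomial, and this degree grows only
linearly with $m$. For Andr\'e spreads the bound fails with two stripes, although the
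resulting codes can have exactly the same single-stripe costs as the Desarguesian
ones.

\subsection{Main Results}

Throughout, one node fails, all other nodes may help, and repair is exact and
$\F_q$-linear. Let $\cC^{(m)}$ be the $(n,k,m\ell)$ code formed by $m$ stripes of
$\cC$. The \emph{amortized repair bandwidth} of node $i$ is
\[
  \beta_i^*(\cC):=\inf_{m\ge1}\frac{\beta_i(\cC^{(m)})}{m}.
\]
Let $\varphi:[0,\infty)\to[0,\infty)$ be the piecewise linear interpolation of the
values $\varphi(a)=(q^a-1)/(q-1)$ at the integers $a\ge0$. A
\emph{Reed--Solomon code} means a generalized, possibly doubly extended,
Reed--Solomon code over $\F_{q^\ell}$, written over $\F_q$ with an arbitrary basis
at each node (Definition~\ref{def:rs}).

\begin{theorem}[Multi-stripe counting bound]\label{thm:rs}
Let $\cC$ be an $(n,k,\ell)$ Reed--Solomon code with $r=n-k\ge2$. Then, for every
node $i$,
\[
  \beta_i^*(\cC)\ \ge\
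  (n-1)\left(\ell-\varphi^{-1}\!\left(\frac{(r-1)t_\ell(q)}{n-1}\right)\right)
  \ \ge\ \ell(n-1)-(r-1)t_\ell(q).
\]
\end{theorem}

Consequently, the optimal codes of~\cite{LW26,Wu26a}, and the full-length
Reed--Solomon codes whose redundancy is a power of $q$, gain nothing from joint
linear repair (Corollary~\ref{cor:direct-sum}).

Other codes behave very differently. For $r=2$, the cut-set bound for two stripes is
$\ell(n-1)$, which is roughly the trivial cost of one stripe. This can be approached
at almost the maximum length $q^\ell+1$. We write $\gamma_i$ for repair I/O.

\begin{theorem}[Two stripes for the price of one]\label{thm:andre}
For every $\delta>0$ there is an integer $\ell_0$ with the following property. For
every prime power $q$ and every positive multiple $\ell$ of $\ell_0$, there is an
$(n,n-2,\ell)$ MDS array code $\cC$ over $\F_q$, with $n=q^\ell-1$, such that
\[
  \beta_i(\cC)\ge(1-\delta)\,\ell(n-1)
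  \qquad\text{and}\qquad
  \beta_i(\cC^{(2)})\le(1+\delta)\,\ell(n-1)
\]
for every node $i$. If $q\ge3$, one may also require
$\beta_i(\cC)=\gamma_i(\cC)=\ell(n-1)-t_\ell(q)$ for every $i$.
\end{theorem}

Within two classical families of spreads, Theorem~\ref{thm:rs} has a converse.

\begin{theorem}\label{thm:converse}
Let $\cC$ be an $(n,n-2,\ell)$ MDS array code over $\F_q$ with $n=q^\ell+1$, so that
its node subspaces form a spread $\cS$. Assume that $\cS$ is an Andr\'e spread, or
that $\ell=2$ and $\cS$ contains a regulus. Then the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
  \item $\cS$ is Desarguesian.
  \item $\beta_i^*(\cC)\ge\ell(n-1)-t_\ell(q)$ for every node $i$.
  \item $\beta_i(\cC^{(2)})\ge2\bigl(\ell(n-1)-t_\ell(q)\bigr)$ for every node $i$.
\end{enumerate}
\end{theorem}

Shorter Reed--Solomon codes can profit from joint repair. We give an exact formula
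in two models, each of which places node $j$ at a point $P_j$ of a surface $S$.
\begin{itemize}
  \item In the \emph{regular-spread model}, $\cC$ is a Reed--Solomon code with
  $(r,\ell)=(2,2)$ and evaluation points $c_j$. Here $S=\PP^1\times\PP^1$ and
  $P_j=(c_j,c_j^q)$, and a \emph{form of degree $m$} means a form of bidegree
  $(m,m)$.
  \item In the \emph{planar model}, $\cC$ is any MDS code with $(r,\ell)=(3,1)$.
  Here $S=\PP^2$, and $P_j$ is given by the $j$th parity-check column.
\end{itemize}

\begin{theorem}\label{thm:formula}
In the regular-spread model and in the planar model,
\[
  \beta_i^*(\cC)=\ell(n-1)-\sup_F\frac1{\deg F}\sum_{j\ne i}\mult_{P_j}F,
\]
where $F$ runs over the forms of positive degree over $\overline{\F}_q$ with
$F(P_i)\ne0$.
\end{theorem}

A \emph{random code} over a prime field $\F_p$ has independent uniform evaluation
points $c_j\in\F_{p^2}$ in the first model, and columns $(1,x_j,y_j)$ with
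independent uniform $x_j,y_j\in\F_p$ in the second. Let $\varepsilon_S(N)$ be the
Seshadri constant of the hyperplane class of $S$ at $N$ very general complex points
(Appendix~\ref{app:seshadri}).

\begin{theorem}\label{thm:random}
Fix one of these two models and $n\ge4$, and put $N=n-1$. As $p\to\infty$, a random
code $\cC$ over $\F_p$ is MDS with probability tending to $1$, and for every $i$,
\[
  \beta_i^*(\cC)\ \longrightarrow\ \ell N-\frac{\ell}{\varepsilon_S(N)}
  \qquad\text{in probability}.
\]
Here $\sqrt{\ell N}\le\ell/\varepsilon_S(N)\le\lceil\sqrt{\ell N}\rceil$.
\end{theorem}

On one stripe the same codes save at most $\ell+1$ symbols out of $\ell N$
(Remark~\ref{rem:one-stripe}). In the planar model, the assertion that the limit is
$N-\sqrt N$ for all $N\ge10$ is equivalent to Nagata's conjecture~\cite{Nag59}, in
the form $\varepsilon_{\PP^2}(N)=1/\sqrt N$.

We prove Theorem~\ref{thm:rs} in Section~\ref{sec:rs},
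Theorems~\ref{thm:andre} and~\ref{thm:converse} in Section~\ref{sec:two}, and
Theorems~\ref{thm:formula} and~\ref{thm:random} in Section~\ref{sec:surfaces}.

\subsection{Prior and Related Work}

The closest work is that of Liu and Wu~\cite{LW26}, whose subspace formulation we
use, and its continuation in~\cite{Wu26a}. Building on~\cite{ZLH25},
Wu~\cite{Wu26b} determined the optimal single-stripe costs for $(r,\ell)=(2,2)$. For
scalar codes repaired over a subfield, lower bounds and matching schemes are due to
Guruswami and Wootters~\cite{GW16} and to Dau and Milenkovic~\cite{DM17}. For one
stripe, the first inequality of Theorem~\ref{thm:rs} is the bound of~\cite{DM17} up
to rounding, and it implies the bound of~\cite{GW16}.

Zhang, Li, and Hu~\cite{ZLH26} recently recovered the bounds
of~\cite{GW16,LW26,Wu26a} from auxiliary mixed-alphabet codes, and added Griesmer
and linear programming bounds. All these lower bounds use only the MDS property and
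the parameters of the code. Theorem~\ref{thm:andre} shows that no bound of that kind
can imply Theorem~\ref{thm:rs}. To our knowledge, the cut-set bound was the best
available lower bound on $\beta_i^*$ for Reed--Solomon codes. For $n=q^\ell$ and
$r=q^s$, Theorem~\ref{thm:rs} multiplies it by $r(1-s/\ell)$ and is exact.

Combining several instances of a code is a familiar design technique, as in
piggybacking~\cite{RSR17} and asymptotic interference alignment~\cite{CJM13}. There
the instances are coupled in the encoding or use different coefficients; here they
are independent codewords of one fixed code. Nonlinear repair, studied by Con and
Tamo~\cite{CT21}, lies outside our model.

Several of our tools are borrowed. For $m=1$ and $r=2$, the determinant in
Section~\ref{sec:rs} is that of a Dickson matrix, a standard device for linear sets;
see~\cite{Csa20}, and~\cite{CMP23} for a link between weights and singular points.
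The spreads in Section~\ref{sec:two} are due to Andr\'e~\cite{And54}. Our use of
distinct primes follows Tamo, Ye, and Barg~\cite{TYB17}, and letting a group of nodes
share a repair scheme is familiar from~\cite{RTGE18}. The determinantal
representations in Appendix~\ref{app:curves} are classical~\cite{Dix02,Bea00};
see~\cite{KV12} for singular curves. Appendix~\ref{app:seshadri} collects standard
facts on Seshadri constants.

Two recent preprints give proofs of Nagata's conjecture~\cite{OAI26a} and of its
analogue on any polarized complex surface for sufficiently many
points~\cite{OAI26b}. Our theorems do not depend on them; their consequence for
repair is recorded in Remark~\ref{rem:nagata}.

\section{Multi-Stripe Repair and Its Subspace Formulation}\label{sec:setup}

\subsection{Linear Exact Repair of One Stripe}

An $(n,k,\ell)$ MDS array code over $\F_q$ is the kernel $\cC$ of a block matrix
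$[\,H_1\ \cdots\ H_n\,]$, with $H_j\in\F_q^{r\ell\times\ell}$, any $r$ blocks of
which form an invertible matrix. The \emph{node subspace}
$\cH_j\le\V:=\F_q^{r\ell}$ is the column space of $H_j$. Any family of
$\ell$-dimensional subspaces, every $r$ of which span $\V$, arises in this way, and
the columns of $H_j$ may be any basis of $\cH_j$.

A \emph{repair matrix} for node $i$ is a matrix $M\in\F_q^{\ell\times r\ell}$ with
$MH_i$ invertible. Helper $j$ communicates $MH_jC_j$, and the lost block $C_i$ is
found from $\sum_jMH_jC_j=0$. The bandwidth is $\sum_{j\ne i}\rank(MH_j)$, and the
I/O is the total number of nonzero columns of the matrices $MH_j$, $j\ne i$. Their
minima over $M$ are $\beta_i(\cC)$ and $\gamma_i(\cC)$, and
$\gamma_i(\cC)\ge\beta_i(\cC)$.

The kernels of repair matrices are exactly the complements $W$ of $\cH_i$ in $\V$,
and $\corank(MH_j)=\dim(W\cap\cH_j)$. Hence, as in~\cite{LW26},
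\begin{equation}\label{eq:intrinsic}
  \beta_i(\cC)=\ell(n-1)-\max_{W\oplus\cH_i=\V}\ \sum_{j\ne i}\dim(W\cap\cH_j).
\end{equation}
We call the last sum the \emph{saving} of $W$, or of $M$.

From now on we write $L:=\F_{q^\ell}$.

\begin{definition}\label{def:rs}
The code $\cC$ is a \emph{Reed--Solomon code} if there are an $\F_q$-linear
identification $\V=L^r$ and distinct $c_1,\dots,c_n\in L\cup\{\infty\}$ such that
\[
  \cH_j=L\cdot(1,c_j,\dots,c_j^{r-1}),
\]
with the convention $\cH_j=L\cdot(0,\dots,0,1)$ when $c_j=\infty$.
\end{definition}

A \emph{spread} of $\F_q^{2\ell}$ is a family of $q^\ell+1$ pairwise complementary
$\ell$-dimensional subspaces; these partition the nonzero vectors. It is
\emph{Desarguesian} if it is $\F_q$-linearly equivalent to the family of
one-dimensional $L$-subspaces of $L^2$. Thus a two-parity code is a Reed--Solomon
code exactly when its node subspaces lie in a Desarguesian spread. For $\ell=2$,
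these are the regular spreads of $\PG(3,q)$.

\subsection{Several Stripes and Extension of Scalars}

The code $\cC^{(m)}$ has parity-check blocks $I_m\otimes H_j$, so its node subspaces
are $\cH_j^m\le\V^m$. Repairing the stripes separately gives
\begin{equation}\label{eq:sandwich}
  m\beta_i^*(\cC)\le\beta_i(\cC^{(m)})\le m\beta_i(\cC).
\end{equation}

Put $K:=\overline{\F}_q$. A \emph{$K$-scheme on $m$ stripes} for node $i$ is a
$K$-linear map $M:(\V\otimes K)^m\to K^{m\ell}$ that is bijective on
$(\cH_i\otimes K)^m$. Its saving is the sum, over $j\ne i$, of the coranks of its
restrictions to $(\cH_j\otimes K)^m$. Let $\overline\alpha_i(m)$ be the largest such
saving. Once stripes are amortized, the ground field plays no role.

\begin{lemma}\label{lem:extension}
One has $\beta_i^*(\cC)=\ell(n-1)-\sup_m\overline\alpha_i(m)/m$.
\end{lemma}

\begin{proof}
A repair matrix for $\cC^{(m)}$ is a $K$-scheme with the same saving. Conversely, a
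$K$-scheme on $m$ stripes with saving $a$ is defined over some $\F_{q^e}$. A basis of
$\F_{q^e}$ over $\F_q$ identifies $\V\otimes\F_{q^e}$ with $\V^e$, and every
$\cH_j\otimes\F_{q^e}$ with $\cH_j^e$. Regarded as an $\F_q$-linear map, the scheme
is therefore a repair matrix for $\cC^{(me)}$ with saving $ea$.
\end{proof}

\begin{remark}
Joint repair never reduces I/O: $\gamma_i(\cC^{(m)})=m\gamma_i(\cC)$. Indeed,
$\ell(n-1)-\gamma_i(\cC)$ is the largest number of helper columns whose span meets
$\cH_i$ trivially. Each column of $\cC^{(m)}$ lies in one summand of $\V^m$, so the
corresponding condition can be checked in each summand separately.
\end{remark}

\section{The Counting Bound for Reed--Solomon Codes}\label{sec:rs}

\subsection{Deriving the Multi-Stripe Bound}

We attach to each repair matrix a polynomial in one variable, which vanishes to high
order at every helper that sends few symbols.

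\begin{lemma}\label{lem:degree}
Let $\cC$ be a Reed--Solomon code with $r\ge2$, let $W$ be a complement of $\cH_i^m$
in $\V^m$, and put $\tau_j:=\dim(W\cap\cH_j^m)$. Then
\[
  \sum_{j\ne i}\varphi(\tau_j/m)\le(r-1)t_\ell(q).
\]
\end{lemma}

\begin{proof}
The group $\GL_2(L)$ acts linearly on $L^r$, permuting the subspaces
$L\cdot(a^{r-1},a^{r-2}b,\dots,b^{r-1})$ as it permutes the points $[a:b]$. We may
therefore assume $c_i=\infty$.

For $z\in L^m$, let $z^{[s]}$ be its coordinatewise $q^s$th power. Every
$\F_q$-linear map $f:L^m\to\F_q^{m\ell}$ can be written as
$f(z)=\sum_{s=0}^{\ell-1}A_sz^{[s]}$ with $A_s\in L^{m\ell\times m}$. Moreover,
\begin{equation}\label{eq:moore}
  \rank_{\F_q}f=\rank_L[\,A_0\ \cdots\ A_{\ell-1}\,].
\end{equation}
To see this, note that $z\mapsto(z^{[0]},\dots,z^{[\ell-1]})$ carries an
$\F_q$-basis of $L^m$ to an $L$-basis of $L^{m\ell}$, because the Moore matrix of a
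basis of $L$ is invertible. The matrix of $f$ is thus the product of
$[\,A_0\ \cdots\ A_{\ell-1}\,]$ and an invertible matrix.

Identify $\V^m$ with $(L^m)^r$, and let $M:\V^m\to\F_q^{m\ell}$ have kernel $W$.
Write
\[
  M(y_0,\dots,y_{r-1})=\sum_{u=0}^{r-1}\sum_{s=0}^{\ell-1}A_{u,s}\,y_u^{[s]},
  \qquad
  Q_s(X):=\sum_{u=0}^{r-1}A_{u,s}X^u,
\]
and form the $m\ell\times m\ell$ matrix
\[
  Q(X):=\bigl[\,Q_0(X)\ \ Q_1(X^q)\ \cdots\ Q_{\ell-1}(X^{q^{\ell-1}})\,\bigr].
\]
For $c\in L$ we have $M(z,cz,\dots,c^{r-1}z)=\sum_sQ_s(c^{q^s})z^{[s]}$. Hence
\eqref{eq:moore} gives $\corank Q(c_j)=\tau_j$ for every $j\ne i$.

The $m$ columns in block $s$ have degree at most $(r-1)q^s$. It follows that
\[
  \deg\det Q(X)\le m(r-1)t_\ell(q),
\]
and that the coefficient of $X^{m(r-1)t_\ell(q)}$ is
$\det[\,A_{r-1,0}\ \cdots\ A_{r-1,\ell-1}\,]$. This coefficient is nonzero
by~\eqref{eq:moore}, since $M$ is bijective on $\cH_i^m$. In particular,
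$\det Q(X)$ is not the zero polynomial.

Now fix $j\ne i$ and substitute $X=c_j+Y$. Since
$(c_j+Y)^{q^s}=c_j^{q^s}+Y^{q^s}$, every column in block $s$ of $Q(c_j+Y)-Q(c_j)$ is
divisible by $Y^{q^s}$. By Lemma~\ref{lem:det}, the order of $\det Q$ at $c_j$ is at
least the sum of the $\tau_j$ smallest terms in the list that contains each of
$1,q,\dots,q^{\ell-1}$ exactly $m$ times. If $\tau_j=ma+b$ with $0\le b<m$, this sum
is
\[
  m\,\frac{q^a-1}{q-1}+bq^a=m\,\varphi(\tau_j/m).
\]
The orders at the distinct points $c_j$ add up to at most the degree, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
The successive slopes of $\varphi$ are $1,q,q^2,\dots$, so $\varphi$ is convex and
increasing, and $\varphi(x)\ge x$. Lemma~\ref{lem:degree} and Jensen's inequality
give
\[
  \frac1m\sum_{j\ne i}\tau_j
  \le(n-1)\,\varphi^{-1}\!\left(\frac{(r-1)t_\ell(q)}{n-1}\right)
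  \le(r-1)t_\ell(q).
\]
Apply~\eqref{eq:intrinsic} to $\cC^{(m)}$, divide by $m$, and take the infimum.
\end{proof}

\subsection{Cases of Equality}

\begin{corollary}\label{cor:direct-sum}
Let $\cC$ be a Reed--Solomon code with $r\ge2$. Then
$\beta_i(\cC^{(m)})=m\beta_i(\cC)$ for all $m\ge1$ in each of the following cases:
\begin{enumerate}[label=(\arabic*)]
  \item Equality holds in~\eqref{eq:counting}.
  \item The evaluation set is $L$, and $r=q^s$ with $1\le s<\ell$. In this case
  $\beta_i^*(\cC)=(n-1)(\ell-s)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (1) follows from Theorem~\ref{thm:rs} and~\eqref{eq:sandwich}. In case (2),
$(r-1)t_\ell(q)/(n-1)=\varphi(s)$, so $\beta_i^*(\cC)\ge(n-1)(\ell-s)$. Dau and
Milenkovic~\cite{DM17} repair one stripe of this code linearly with $(n-1)(\ell-s)$
symbols, and~\eqref{eq:sandwich} applies again.
\end{proof}

Case (1) includes all the codes constructed in~\cite[Theorem~1.3]{LW26}
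and~\cite[Theorem~4.4]{Wu26a}.

\section{The Two-Parity Case}\label{sec:two}

\subsection{Constructions Violating the Bound on Two Stripes}

In this section $r=2$. For an $\F_q$-linear map $T:\V\to\V$, consider its graph
\[
  \Gamma_T:=\{(v,Tv):v\in\V\}\le\V^2.
\]
It has dimension $2\ell$, and $\Gamma_T\cap\cH^2\cong\cH\cap T^{-1}\cH$ for every
$\cH\le\V$. This gives a simple source of two-stripe schemes.

\begin{lemma}\label{lem:graph}
Suppose that $\cH_i\cap T^{-1}\cH_i=\{0\}$, and that $T\cH_j\subseteq\cH_j$ for at
least $\kappa$ indices $j$. Then $\beta_i(\cC^{(2)})\le2\ell(n-1)-\kappa\ell$.
\end{lemma}

\begin{proof}
The graph $\Gamma_T$ is a complement of $\cH_i^2$, and each invariant node subspace
contributes $\ell$ to its saving.
\end{proof}

We therefore want spreads with maps that preserve most members but move a prescribed
one.

\begin{construction}[Andr\'e spreads~\cite{And54}]\label{cons:andre}
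Identify $\V=L^2$. Let $d\mid\ell$, and let $e:\F_{q^d}^\times\to d\Z/\ell\Z$ be any
function. For $c\in L^\times$, put
\[
  e_c:=e\bigl(\Nm_{L/\F_{q^d}}(c)\bigr),
  \qquad
  \cH_c:=\{(x,\,cx^{q^{e_c}}):x\in L\}.
\]
Also put $\cH_0:=L\times\{0\}$ and $\cH_\infty:=\{0\}\times L$. This family, or any
$\F_q$-linearly equivalent one, is called an \emph{Andr\'e spread}.
\end{construction}

The family is indeed a spread. Suppose that $cx^{q^{e_c}}=c'x^{q^{e_{c'}}}$ with
$x\ne0$. Both automorphisms fix $\F_{q^d}$, so $c$ and $c'$ have the same norm to
$\F_{q^d}$. Hence $e_c=e_{c'}$, and then $c=c'$. Intersections involving $\cH_0$ or
$\cH_\infty$ are clearly trivial.

\begin{lemma}\label{lem:twist}
In Construction~\ref{cons:andre}, let $h\mid\ell$ and $f\in\Z$. There is an
$\F_q$-linear map $T$ that preserves $\cH_0$, $\cH_\infty$, and every $\cH_c$ with
$e_c\equiv f\pmod h$, while $\cH_c\cap T^{-1}\cH_c=\{0\}$ for all other
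$c\in L^\times$.
\end{lemma}

\begin{proof}
Choose $u$ with $\F_q(u)=\F_{q^h}$, and set $T(x,y):=(ux,u^{q^f}y)$. This map
preserves $\cH_0$ and $\cH_\infty$. For $x\ne0$, the image of $(x,cx^{q^{e_c}})$ lies
in $\cH_c$ if and only if $u^{q^f}=u^{q^{e_c}}$, that is, if and only if
$e_c\equiv f\pmod h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:andre}]
Choose an integer $g\ge\max\{2,2/\delta\}$ and distinct odd primes $p_1,\dots,p_g$.
Set $\ell_0:=gp_1\cdots p_g$. Given a multiple $\ell$ of $\ell_0$, put
$d:=\ell/(p_1\cdots p_g)$. Since $q^d-1\ge d\ge g$, we can partition
$\F_{q^d}^\times$ into $g$ parts, each of size at most $2(q^d-1)/g$.

On part $a$, let $e$ take the value $f_a:=\pm\ell/p_a$, with the sign chosen so that
$f_a\not\equiv1\pmod{p_a}$. This is possible because $p_a$ is odd. Let $\cC$ have
the node subspaces $\cH_c$, $c\in L^\times$. Then $n=q^\ell-1$, and the number $n_a$
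of nodes with $e_c=f_a$ is at most $2n/g$.

We first repair two stripes. Suppose that the failed node $i$ has exponent $f_a$, and
let $h$ be the largest power of $p_a$ dividing $\ell$. Then $h\nmid f_a$, while
$h\mid f_{a'}$ for every $a'\ne a$. Lemma~\ref{lem:twist} with $f=0$ and
Lemma~\ref{lem:graph} give
\[
  \beta_i(\cC^{(2)})\le2\ell(n-1)-\ell(n-n_a)
  =\ell(n-1)+\ell(n_a-1)\le\Bigl(1+\frac2g\Bigr)\ell(n-1).
\]
For one stripe, note that $t_\ell(q)\le n\le2(n-1)$ and $\ell\ge g$. Hence
\eqref{eq:counting} gives $\beta_i(\cC)\ge(1-2/g)\ell(n-1)$. As $2/g\le\delta$, both
inequalities of the theorem hold.

Now assume $q\ge3$. We use the repair subspaces $W_b:=\{(x,bx^q):x\in L\}$,
$b\in L^\times$, of~\cite{LW26}. Every prime divisor of $\ell$ other than $p_a$
divides $f_a$, so our choice of sign gives $\gcd(f_a-1,\ell)=1$. The ratio $z$ of two
nonzero solutions $x$ of
\begin{equation}\label{eq:hit}
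  bx^q=cx^{q^{f_a}}
\end{equation}
satisfies $z^q=z^{q^{f_a}}$, and therefore lies in $\F_q$. Thus
$\dim(W_b\cap\cH_c)\le1$ for every node. The space $W_b$ has $t_\ell(q)$ projective
points, none of them in $\cH_0$ or $\cH_\infty$, so it meets exactly $t_\ell(q)$
node subspaces. By~\eqref{eq:hit}, each of these satisfies
$\Nm_{L/\F_q}(c)=\Nm_{L/\F_q}(b)$.

Choose $b_1,b_2$ with different norms to $\F_q$. Each node subspace meets at most one
of $W_{b_1}$ and $W_{b_2}$ nontrivially. When it does, include a nonzero vector of
the intersection among the columns of its parity-check block. Every node can now be
repaired with one of $W_{b_1},W_{b_2}$, and that subspace contains $t_\ell(q)$ helper
columns. Hence
\[
  \beta_i(\cC)\le\gamma_i(\cC)\le\ell(n-1)-t_\ell(q),
\]
and~\eqref{eq:counting} forces equality.
\end{proof}

\subsection{On the Necessity of the Desarguesian Condition}

Recall that a \emph{regulus} of $\PG(3,q)$ is a family which, in suitable coordinates
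$(x,y)\in\F_q^2\times\F_q^2$, consists of the $q+1$ subspaces $x=0$ and
$y=\lambda x$, $\lambda\in\F_q$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The implication $(1)\Rightarrow(2)$ follows from Theorem~\ref{thm:rs}, and
$(2)\Rightarrow(3)$ follows from~\eqref{eq:sandwich}. For $(3)\Rightarrow(1)$, assume
that $\cS$ is not Desarguesian. We find a two-stripe scheme whose saving exceeds
$2t_\ell(q)$.

Suppose first that $\cS$ is given by Construction~\ref{cons:andre}. If $e$ had a
constant value $f$, then $(x,y)\mapsto(x^{q^f},y)$ would carry $\cS$ to the standard
Desarguesian spread. So $e$ is not constant; in particular $(q,d)\ne(2,1)$, and
$d(q-1)\ge2$. There are at most $\ell/d$ exponents, so some exponent $f$ occurs for
at least $d(q^\ell-1)/\ell$ values of $c$. Let the failed node have a different
exponent. Lemma~\ref{lem:twist} with $h=\ell$ and Lemma~\ref{lem:graph} give a saving
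of at least
\[
  d(q^\ell-1)+2\ell=d(q-1)t_\ell(q)+2\ell>2t_\ell(q).
\]

Suppose next that $\ell=2$ and that $\cS$ contains a regulus, written in the
coordinates above. Any further member of $\cS$ has the form $y=Ax$, where $A$ has no
eigenvalue in $\F_q$. The map $T(x,y):=(Ax,Ay)$ preserves this member and all members
of the regulus.

Since $\F_q[T]\cong\F_{q^2}$, the two-dimensional $T$-invariant subspaces form a
Desarguesian spread. Hence some $\cH_i\in\cS$ is not invariant. If $v\ne0$ and both
$v$ and $Tv$ lay in $\cH_i$, then $\cH_i=\F_q[T]v$ would be invariant. Thus
$\cH_i\cap T^{-1}\cH_i=\{0\}$, and Lemma~\ref{lem:graph} gives a saving of at least
$2(q+2)>2t_2(q)$.
\end{proof}

\begin{remark}
We do not know whether $(2)\Rightarrow(1)$ holds for every spread, even in
$\PG(3,q)$.
\end{remark}

\section{The Regular-Spread and Planar Models}\label{sec:surfaces}

\subsection{An Exact Formula}

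Over $K=\overline{\F}_q$, the optimal saving can be described for each number of
stripes separately.

\begin{proposition}\label{prop:forms}
In either model, and for every $m\ge1$,
\[
  \overline\alpha_i(m)=\max_F\sum_{j\ne i}\mult_{P_j}F,
\]
where $F$ runs over the forms of degree $m$ over $K$ with $F(P_i)\ne0$.
\end{proposition}

\begin{proof}
In the planar model, a linear map $(K^3)^m\to K^m$ amounts to an $m\times m$ matrix
$M(x)$ of linear forms on $K^3$. Its restriction to node $j$ is represented by
$M(P_j)$.

In the regular-spread model, $v\mapsto(v,v^{[1]})$ extends to an isomorphism
$L^2\otimes_{\F_q}K\cong K^2\oplus K^2$, which carries $(Lw)\otimes K$ to
$Kw\oplus Kw^{[1]}$. A linear map $(\V\otimes K)^m\to K^{2m}$ therefore amounts to a
$2m\times2m$ matrix
\[
  M(x,y)=[\,M_1(x)\ \ M_2(y)\,],
\]
with $m$ columns linear in $x\in K^2$ and $m$ columns linear in $y\in K^2$. Again its
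restriction to node $j$ is represented by $M(P_j)$.

In both models, then, a $K$-scheme is a matrix of the stated shape with
$\det M(P_i)\ne0$, and its saving is $\sum_{j\ne i}\corank M(P_j)$. Given such a
matrix, $F:=\det M$ is a form of degree $m$. Lemma~\ref{lem:det}, applied to the
maximal ideal of $P_j$ with all weights equal to $1$, gives
$\mult_{P_j}F\ge\corank M(P_j)$. This proves one inequality.

Conversely, let $F$ be a form of degree $m$ with $F(P_i)\ne0$. Apply
Lemma~\ref{lem:representation} to each irreducible factor of $F$, with repetitions,
and take the block diagonal sum of the resulting matrices. After a permutation of
columns, this is a matrix $M$ of the required shape. Coranks and multiplicities are
both additive, so $\corank M(P)=\mult_PF$ at every point $P$. In particular $M(P_i)$
is invertible, and the other inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
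Combine Proposition~\ref{prop:forms} with Lemma~\ref{lem:extension}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rs} does not extend to all scalar MDS codes. Let $q\ge4$ be even,
and take as parity-check columns the $q+1$ points of the conic $x_0x_2=x_1^2$ and its
nucleus $P_i=(0,1,0)$. Theorem~\ref{thm:formula} gives $\beta_i^*(\cC)\le(q+1)/2$,
whereas the right-hand side of~\eqref{eq:counting} is $q-1$.
\end{remark}

\subsection{Random Codes}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $(x_j,y_j)$ be the affine coordinates of $P_j$. By the Schwartz--Zippel lemma, a
nonzero polynomial of degree $D$ over $\overline{\F}_p$ in these coordinates vanishes
with probability at most $D/p$. This also holds in the regular-spread model: for a
fixed $\theta\in\F_{p^2}\setminus\F_p$, we have
$(x_j,y_j)=(a_j+b_j\theta,\,a_j+b_j\theta^p)$ with $a_j,b_j$ independent and uniform
in $\F_p$, and this substitution is invertible. The MDS property is the nonvanishing
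of a fixed nonzero integer polynomial, so it holds with probability $1-O(1/p)$.

Put $\sigma:=\ell/\varepsilon_S(N)$, and let $\rho$ be the supremum in
Theorem~\ref{thm:formula}. Fix $s>\sigma$. For large $p$, the polynomial $G$ of
Lemma~\ref{lem:seshadri}(3) is nonzero modulo $p$. It is thus nonzero at the helper
points with probability $1-O(1/p)$, and then $\rho\le s$.

Now fix $s<\sigma$. By Lemma~\ref{lem:seshadri}(2), there is an $m$, independent of
$p$, for which we can choose a nonzero form $F$ of degree $m$ with
$\sum_{j\ne i}\mult_{P_j}F>sm$. This choice depends only on the helper points. Since
$P_i$ is independent of them, $F(P_i)\ne0$ with probability at least $1-2m/p$, and
then $\rho>s$.

Hence $\rho\to\sigma$ in probability. The bounds on $\sigma$ are
Lemma~\ref{lem:seshadri}(1).
\end{proof}

\begin{remark}\label{rem:one-stripe}
With probability tending to $1$, no nonzero form of degree $1$ vanishes at $\ell+2$
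of the points $P_j$. In the regular-spread model, a form of degree $1$ that is
singular at $P_j$ defines the two rulings through $P_j$, and these contain no other
node. By Proposition~\ref{prop:forms}, the single-stripe saving is then at most
$\ell+1$.
\end{remark}

\begin{remark}\label{rem:nagata}
The main result of~\cite{OAI26a} gives $\varepsilon_{\PP^2}(N)=1/\sqrt N$ for
$N\ge10$, and that of~\cite{OAI26b} gives
$\varepsilon_{\PP^1\times\PP^1}(N)=\sqrt{2/N}$ for all sufficiently large $N$.
Granting these preprints, the limit in Theorem~\ref{thm:random} is exactly
$\ell(n-1)-\sqrt{\ell(n-1)}$ in those ranges. When $\ell(n-1)$ is a square, this value
already follows from Theorem~\ref{thm:random}.
\end{remark}

\appendix
\section*{Appendix}
\phantomsection
\addcontentsline{toc}{section}{Appendix}

\section{A Determinant Lemma}\label{app:det}

\begin{lemma}\label{lem:det}
Let $R$ be a commutative algebra over a field, and let $\mathfrak a$ be an ideal of
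$R$. Let $A$ be a square matrix of corank $\tau$ over the field. Let $B$ be a matrix
of the same size over $R$ whose $v$th column has entries in $\mathfrak a^{w_v}$,
where $w_v\ge1$. Then $\det(A+B)\in\mathfrak a^w$, where $w$ is the sum of the $\tau$
smallest weights $w_v$.
\end{lemma}

\begin{proof}
Expand $\det(A+B)$ by multilinearity in the columns. Each term takes the columns in
some set $J$ from $B$ and the others from $A$. If $|J|<\tau$, the columns taken from
$A$ are dependent and the term vanishes. Otherwise $\sum_{v\in J}w_v\ge w$, and the
term lies in $\mathfrak a^w$.
\end{proof}

\section{Determinantal Representations of Curves}\label{app:curves}

We include a proof of the following form of a classical construction, since we need
it for arbitrary singularities and in positive characteristic.

\begin{lemma}\label{lem:representation}
Let $D$ be a reduced irreducible curve on $S$ over an algebraically closed field $K$.
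There is a square matrix $M_D$ such that $\corank M_D(P)=\mult_PD$ for every
$P\in S$, of the following shape:
\begin{enumerate}[label=(\arabic*)]
  \item If $S=\PP^1\times\PP^1$ and the equation of $D$ has bidegree $(a,b)$ in
  $(x,y)$, then $M_D$ consists of $a$ columns linear in $x$ and $b$ columns linear
  in $y$.
  \item If $S=\PP^2$ and $D$ has degree $a$, then $M_D$ is an $a\times a$ matrix of
  linear forms.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widetilde D$ be the normalization of $D$, of genus $g$. A line bundle of degree
$2g$ on $\widetilde D$ has $h^0=g+1$. Subtract $g+1$ points in turn, each time
avoiding the base points. This gives a line bundle $\cL$ of degree $g-1$ with
$h^0(\cL)=h^1(\cL)=0$. For every effective divisor $B$ we then have $h^1(\cL(B))=0$,
so Riemann--Roch gives
\begin{equation}\label{eq:rr}
  h^0(\cL(B))=\deg B.
\end{equation}

Let $\cA_1,\cA_2$ be the pullbacks to $\widetilde D$ of $\mathcal O(1,0)$ and
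$\mathcal O(0,1)$ in case (1), and let both be the pullback $\cA$ of $\mathcal O(1)$
in case (2). A point $P$ is cut out by two linear forms, which pull back to sections
$s_1$ of $\cA_1$ and $s_2$ of $\cA_2$, not both zero. Let $B_P$ be their common zero
divisor. The two forms give local coordinates at $P$, and intersecting $D$ with a
general linear combination of these coordinates shows that $\deg B_P=\mult_PD$.

The sheaf map
\[
  (\cL\otimes\cA_2)\oplus(\cL\otimes\cA_1)\longrightarrow\cL\otimes\cA_1\otimes\cA_2,
  \qquad (f_1,f_2)\longmapsto s_1f_1+s_2f_2,
\]
has kernel $\cL(B_P)$, embedded by $f\mapsto(s_2f,-s_1f)$. This can be checked
locally, where one of $s_1,s_2$ becomes a unit after their common factor is removed.
Let $\Phi_P$ be the induced map on global sections. By~\eqref{eq:rr},
\begin{equation}\label{eq:kernel}
  \dim\ker\Phi_P=\mult_PD.
\end{equation}

In case (1), $\deg\cA_2=a$ and $\deg\cA_1=b$. By~\eqref{eq:rr}, $\Phi_P$ is a map
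$K^a\oplus K^b\to K^{a+b}$. For $P=([x],[y])$, the form $s_1$ can be chosen to depend
linearly on $x$, and $s_2$ linearly on $y$. Take $M_D(x,y):=\Phi_P$.

In case (2), let $U:=H^0(\cL\otimes\cA)$, let $\Lambda$ be the space of linear forms
on $K^3$, and let $Z$ be the kernel of the multiplication map
$\Lambda\otimes U\to H^0(\cL\otimes\cA^2)$. By~\eqref{eq:rr}, $\dim U=a$ and the
target has dimension $2a$. For $P=[x]$, the restriction of this map to
$x^\perp\otimes U$ is $\Phi_P$. If $P\notin D$, then $\Phi_P$ is bijective
by~\eqref{eq:kernel}, so $\dim Z=3a-2a=a$. Let $M_D(x):Z\to U$ be contraction with
$x$. It is linear in $x$, and its kernel is $Z\cap(x^\perp\otimes U)=\ker\Phi_P$.
\end{proof}

\section{Background on Seshadri Constants}\label{app:seshadri}

Let $\sH$ be the class of a form of degree $1$ on $S$. In both models $\sH^2=\ell$.
On the blow-up of $S$ at $N$ distinct points, let $\sE=\sE_1+\dots+\sE_N$ be the
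exceptional divisor. The \emph{Seshadri constant} of these points is the largest
$\eta$ for which $\sH-\eta\sE$ is nef, that is, has nonnegative degree on every
curve; see~\cite[Chapter~5]{Laz04}. Its value at very general complex points is
$\varepsilon_S(N)$. All points below lie in the standard affine chart of $S$.

\begin{lemma}\label{lem:seshadri}
Let $N\ge3$ and $\sigma:=\ell/\varepsilon_S(N)$.
\begin{enumerate}[label=(\arabic*)]
  \item One has $\sqrt{\ell N}\le\sigma\le\lceil\sqrt{\ell N}\rceil$.
  \item For every $s<\sigma$ there is an $m\ge1$ such that, for any $N$ points over
  any field, some nonzero form of degree $m$ has total multiplicity greater than $sm$
  at these points.
  \item For every $s>\sigma$ there is a nonzero $G\in\Z[x_1,y_1,\dots,x_N,y_N]$ with
  the following property. At any $N$ points over an algebraically closed field where
  $G\ne0$, every nonzero form of any degree $m\ge1$ has total multiplicity less than
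  $sm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $N$ complex points with algebraically independent coordinates. Call
$(m;\mu_1,\dots,\mu_N)$, with $m\ge1$, \emph{admissible} if some nonzero form of
degree $m$ has multiplicity at least $\mu_j$ at the $j$th point for all $j$. These
conditions form a linear system whose matrix has entries in $\Z[x_1,\dots,y_N]$.
Admissibility says that certain minors of this matrix vanish identically. It is
therefore independent of the algebraically independent points chosen, and it implies
the existence of such a form at any $N$ points over any field.

Let $\sigma_0$ be the supremum of $\sum_j\mu_j/m$ over the admissible tuples. We have
just proved (2) with $\sigma_0$ in place of $\sigma$. We next prove (1) for
$\sigma_0$, then show that $\sigma_0=\sigma$, and finally prove (3).

The forms of degree $m$ make up a space of dimension greater than $\ell m^2/2$, and
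multiplicity $\mu$ at $N$ points imposes at most $N\mu(\mu+1)/2$ conditions. So
$(m;\mu,\dots,\mu)$ is admissible for $m=\lceil(\mu+1)\sqrt{N/\ell}\,\rceil$. Letting
$\mu\to\infty$ gives $\sigma_0\ge\sqrt{\ell N}$.

For the upper bound put $w:=\lceil\sqrt{\ell N}\rceil$. Take two general complex
curves, of degree $w$ on $\PP^2$ or of bidegree
$(\lfloor w/2\rfloor,\lceil w/2\rceil)$ on $\PP^1\times\PP^1$. They meet in
$\lfloor w^2/\ell\rfloor\ge N$ distinct affine points. Realize a given admissible
tuple by a form $F$ at $N$ of these points. Some member of the pencil spanned by the
two curves has no component in common with $F$, so B\'ezout's theorem gives
$\sum_j\mu_j\le mw$. Hence $\sigma_0\le w$.

Return to the algebraically independent points. If $\sH-\eta\sE$ is nef and $\eta>0$,
then every admissible tuple satisfies $\ell m\ge\eta\sum_j\mu_j$, so
$\eta\le\ell/\sigma_0$. Conversely, we claim that $\sigma_0\sH-\ell\sE$ is nef. It is
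positive on each $\sE_j$. Let $D\subset S$ be an irreducible curve with
multiplicities $\mu_j$. On $\PP^2$, the required inequality
$\sigma_0\deg D\ge\sum_j\mu_j$ holds by definition. On $\PP^1\times\PP^1$, let $D$
have bidegree $(a,b)$. Exchanging the two coordinates of every point preserves
algebraic independence, so the argument with minors gives a form of bidegree $(b,a)$
with multiplicities at least $\mu_j$ at the original points. Its product with the
equation of $D$ shows that $(a+b;2\mu_1,\dots,2\mu_N)$ is admissible. Thus
$\sigma_0(a+b)\ge2\sum_j\mu_j$, which proves the claim. It follows that
$\varepsilon_S(N)=\ell/\sigma_0$, that is, $\sigma_0=\sigma$.

For (3), we may assume that $s$ is rational. The class $s'\sH-\ell\sE$ is ample for
large $s'$, and the sum of a nef class and an ample class is ample. Hence
$s\sH-\ell\sE$ is ample at the algebraically independent points.

Let $\mathcal T\subset\mathbb A_\Z^{2N}$ be the open subscheme on which the $N$ points
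are distinct, and blow up $S\times\mathcal T$ along the corresponding $N$ disjoint
sections. The fibers of this proper family are the blow-ups of $S$ at the respective
points. An integral multiple of $s\sH-\ell\sE$ is ample on the generic fiber, because
it is ample after extending scalars to $\mathbb C$. For a proper family over a
Noetherian base, a line bundle that is ample on one fiber is ample on all fibers over
an open neighborhood~\cite[Th\'eor\`eme~4.7.1]{EGA3}. This neighborhood contains a
set $\{G\ne0\}$ with $G$ a nonzero integer polynomial. On a fiber over that set, the
strict transform of a form of degree $m$ with multiplicities $\mu_j$ satisfies
\[
  0<(s\sH-\ell\sE)\cdot\Bigl(m\sH-\sum_j\mu_j\sE_j\Bigr)
  =\ell\Bigl(sm-\sum_j\mu_j\Bigr).\qedhere
\]
\end{proof}

\phantomsection
\addcontentsline{toc}{section}{\refname}
\end{document}
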